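# Four-Point and Higher Correlation Functions of Two Scattering Matrices for Few-Channel Chaotic Cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scattering matrix of a chaotic cavity at two values of the energy and of an external parameter. The cavity is modelled by the Gaussian orthogonal or unitary ensemble, at the band centre and in the limit of infinite dimension. The number $M$ of channels is fixed, and the transmission coefficients are arbitrary. We determine the joint distribution of the two matrices: after the standard mapping to ideal leads, each of its Fourier coefficients is an explicit finite-dimensional integral. For the orthogonal ensemble and ideal leads, this gives the autocorrelation function of the conductance and of the cross sections as a sixfold integral. For non-ideal leads it gives sixfold and threefold integrals whose integrands are convergent series. We also prove that the parametric autocorrelation function of every smooth non-constant observable is non-analytic at zero, and we find how many derivatives exist there.

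---

The conductance of a ballistic quantum dot and the cross section of a compound-nucleus reaction fluctuate when the energy or an external parameter is varied [2,3]. Such data are analysed through autocorrelation functions. Both observables are quadratic in the scattering matrix $S$, so their autocorrelation functions are four-point functions.

Verbaarschot, Weidenmüller and Zirnbauer (VWZ) expressed the two-point function of the orthogonal ensemble as a threefold integral [4], and Macêdo included a parameter [5]. Davis and Boosé obtained those third and fourth moments in which all factors $S$ carry one energy and all factors $S^*$ the other [6]. The cross-section autocorrelation function is not of that kind. Dietz et al. describe it as analytically unknown and construct an approximation [7]. Other work concerns many channels [8], semiclassical expansions [9], or distributions at a single energy [10]; see Ref. [11] for a review.

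Gossiaux, Pluhař and Weidenmüller [1] attacked the four-point function for few ideal channels and unitary symmetry. They obtained three terms of its expansion in a parameter $t$ that measures the squared field difference. They found evidence of non-analytic behaviour at $t=0$, left its origin open, and suggested that other correlation functions might share it.

Here we determine the whole joint distribution of the two scattering matrices in their model (Theorem 1). We include orthogonal symmetry, an energy difference, and arbitrary transmission coefficients. The orthogonal four-point function is a special case (Theorem 2); we know of no earlier exact evaluation of it. We then prove their suggestion for all smooth non-constant observables and trace the singularity to narrow resonances (Theorem 3).

Supersymmetry is not used. We treat a function of $S$ as a function on a large circular ensemble and decompose it into spherical harmonics. The projection involved is Neretin's [12], and the weights that appear are degenerate cases of Olshanski's $zw$-measures [13]. Kerov, Olshanski and Vershik found, for the infinite symmetric group, that such degenerations have finite-dimensional spectra [14]. Osinenko did the same for $U(\infty)$ [15], and the unitary case of Proposition 2 corresponds to his decomposition at $z=w=0$. We give a proof that also covers the orthogonal case. The comparison of Gaussian and circular ensembles extends Brouwer's idea [17] to two parameter values. The invariance of the joint distribution for ideal leads goes back to Ref. [18], and heavy tails of conductance derivatives were found in Ref. [19].

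Section 1 defines the model and reduces it to the circular ensembles. Section 2 computes the spectral measures. The correlation functions follow in Section 3, and their behaviour at $t=0$ in Section 4. Two estimates are proved in the Appendices.

## 1. Formulation of the Problem

### 1.1 Physical Assumptions

Let $\beta=1$ for orthogonal and $\beta=2$ for unitary symmetry, and put
$$\theta=\beta/2,\qquad \alpha=2/\beta .$$
Let $H^I,H^{II}$ be independent $N\times N$ matrices from the GOE or GUE, with off-diagonal variance $1/N$. As in Ref. [1], we set
$$H_1=H^I-\sqrt{t/N}\,H^{II},\qquad H_2=H^I+\sqrt{t/N}\,H^{II},\qquad t\ge0 .$$
For $\beta=1$ the perturbation preserves time-reversal symmetry, as a change of shape does. The energies are $E_1=0$ and $E_2=\varepsilon/N$, so $\varepsilon/\pi$ is their difference in units of the mean level spacing.

The real $M\times N$ coupling matrix $W$ obeys $\pi WW^T=\mathrm{diag}(X_1,\dots,X_M)$ with $X_a>0$. The scattering matrices are
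$$S_j=1-2\pi i\,W(E_j-H_j+i\pi W^TW)^{-1}W^T,\qquad j=1,2 .$$
We let $N\to\infty$ with $M,X_a,\varepsilon,t$ fixed. The ensemble average is $\mathbb E$, and a bar denotes complex conjugation.

Put $r_a=(1-X_a)/(1+X_a)$. The transmission coefficients are $T_a=1-r_a^2$, and the leads are ideal if all $T_a=1$. Define
$$\mathsf S(K)=\frac{1-iK}{1+iK},\qquad K_j=\pi X^{-1/2}W(E_j-H_j)^{-1}W^TX^{-1/2},\qquad U_j=\mathsf S(K_j).$$
Then $U_j$ is the scattering matrix for ideal leads, and
$$S_j=S(U_j),\qquad S(U)=r+\sqrt T\,U(1+rU)^{-1}\sqrt T. \tag{1}$$
It suffices to find the joint distribution of $U_1$ and $U_2$.

### 1.2 Harmonic Analysis on the Circular Ensembles

Let $\mathcal C_n$ be the space of $n\times n$ unitary matrices, required to be symmetric if $\beta=1$. Let $\mathcal G_n$ be the group of maps $U\mapsto gUg^T$ ($\beta=1$) or $U\mapsto gUg'$ ($\beta=2$), with $g,g'$ unitary. We call the invariant distribution *circular*, write $\langle\cdot\rangle_n$ for its average, and put $(f_2,f_1)=\langle f_2\bar f_1\rangle_n$. The letter $O$ denotes a Haar matrix in $O(n)$ or $U(n)$, respectively.

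A signature is a sequence of integers $\lambda_1\ge\dots\ge\lambda_n$. Put $\lambda^*=(-\lambda_n,\dots,-\lambda_1)$. The positive entries of $\lambda$ and $\lambda^*$ form partitions $\lambda^+$ and $\lambda^-$. We use four known facts.

**(A) Spherical functions** [20]. The space $L^2(\mathcal C_n)$ is the sum of inequivalent irreducible $\mathcal G_n$-modules $\mathcal H_\lambda$, with projections $\Pi_\lambda$. The module $\mathcal H_\lambda$ belongs to the highest weight $\alpha\lambda$ of $U(n)$. Its dimension is $d_\lambda=\mathrm{Dim}(\alpha\lambda)^\beta$, with Dim given by Weyl's formula. Its spherical function is the normalized Jack polynomial in the eigenvalues,
$$\Phi_\lambda(U)=P_\lambda(U;\theta)/P_\lambda(1^n;\theta),\qquad \|\Phi_\lambda\|^2=1/d_\lambda .$$
For $f\in\mathcal H_\lambda$ and $g\in\mathcal G_n$, the average of $f(g\cdot OZO^\dagger)$ over $O$ is $\Phi_\lambda(Z)f(g\cdot1)$.

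Products of spherical functions are convex combinations of spherical functions. If $\mathcal H_\lambda$ occurs in $\mathcal H_\kappa\mathcal H_\rho$, then the Weyl inequalities for tensor products give
$$\lambda_{i+j-1}\le\kappa_i+\rho_j,\qquad \lambda^*_{i+j-1}\le\kappa^*_i+\rho^*_j. \tag{2}$$

**(B) Branching** [16,20]. For $\mu$ of length $N$ and $U\in\mathcal C_M$,
$$\Phi_\mu(U\oplus1)=\sum_\lambda\Lambda(\mu,\lambda)\Phi_\lambda(U).$$
The coefficients are non-negative and vanish unless $\lambda^\pm\subset\mu^\pm$.

**(C) The Morris–Kadell integral** [21, Ch. 12]. For $s,s'\ge0$, the function $e_{s,s'}=\det(1+U)^s\det(1+U^\dagger)^{s'}$ equals $\langle e_{s,s'}\rangle_n\sum_\mu d_\mu b_\mu(s,s')\Phi_\mu$, where
$$b_\mu(s,s')=\prod_{i=1}^n\frac{\Gamma(s+1+\theta(i-1))\,\Gamma(s'+1+\theta(n-i))}{\Gamma(s+1+\theta(i-1)-\mu_i)\,\Gamma(s'+1+\theta(n-i)+\mu_i)}. \tag{3}$$

**(D) The Okounkov–Olshanski limit** [16, Theorem 1.1]. Let $\mu$ have length $N\to\infty$. Suppose that the row and column lengths of $\mu^\pm$, divided by $N$, tend to $u_i^\pm$ and $v_i^\pm$, and that $|\mu^\pm|/N\to\sum_i(u_i^\pm+v_i^\pm)$. Then $\Phi_\mu(z_1,\dots,z_k,1,\dots,1)\to\prod_j\Psi(z_j)$ uniformly for $|z_j|=1$, with
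$$\Psi(z)=\prod_{\pm}\prod_i\frac{1+v_i^\pm(z^{\pm1}-1)}{[1-\alpha u_i^\pm(z^{\pm1}-1)]^\theta}. \tag{4}$$

Channels are closed by the map
$$\mathrm{pr}:\mathcal C_N\to\mathcal C_M,\qquad U=\begin{pmatrix}A&B\\C&D\end{pmatrix}\mapsto A-B(1+D)^{-1}C,$$
which is defined almost everywhere. If $U=\mathsf S(K)$, it replaces $K$ by its upper left corner. It commutes with $\mathcal G_M$, which leaves $D$ fixed. Hence, for circular $U$, the matrix $\mathrm{pr}\,U$ is circular, and $f\mapsto f\circ\mathrm{pr}$ is an isometry.

We also recall the polar decomposition for one added channel [11]. A circular matrix in $\mathcal C_{n+1}$ has the form
$$g\cdot\left[1_{n-1}\oplus\begin{pmatrix}\bar u&i\sqrt\delta\\ i\sqrt\delta&u\end{pmatrix}\right],\qquad \delta=1-|u|^2. \tag{5}$$
Here $g$ is Haar distributed in $\mathcal G_n$ and independent of $u$, and $\delta$ has density $\theta n\,\delta^{\theta n-1}$ on $(0,1)$.

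### 1.3 Reduction to the Circular Ensembles

We first replace the perturbation by one of rank $k$. Let $c=\mathrm{diag}(c_1,\dots,c_k)$ be real; zero entries are discarded. Let $\mathsf S(K)$ be circular in $\mathcal C_{M+k}$, split $K$ into blocks of sizes $M$ and $k$, and put
$$K_c=K_{11}-K_{12}(c^{-1}+K_{22})^{-1}K_{21},\qquad R_c(f_2,f_1)=\big\langle f_2(\mathsf S(K_c))\,\overline{f_1(\mathsf S(K_{11}))}\big\rangle .$$
Appendix 6.1 proves the following.

**Lemma 1.** *The pair $(U_1,U_2)$ converges in distribution. For continuous $f_1,f_2$,*
$$\lim_{N\to\infty}\mathbb E\,f_2(U_2)\overline{f_1(U_1)}=\lim_{k\to\infty}R_c(f_2,f_1),\qquad c_j=\frac\varepsilon k+2(-1)^j\sqrt{\frac tk},\quad k\text{ even}.$$

Now fix $c$ and put $z_j=(1+ic_j)/(1-ic_j)$. Let $U=\mathsf S(K)$ be circular in $\mathcal C_N$. With $\hat K=\mathrm{sgn}(K)\sqrt{1+K^2}$, the matrix $V=\hat K(1+iK)^{-1}$ is a square root of $U$ in $\mathcal C_N$. Define
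$$U'=VOZO^\dagger V,\qquad Z=\mathrm{diag}(z_1,\dots,z_k,1,\dots,1).$$
By (A), the average of $f(U')$ over $O$ is $\Phi_\mu(Z)f(U)$ for $f\in\mathcal H_\mu$.

Let $o$ consist of the first $k$ columns of $O$. Woodbury's identity, applied to $1+U'$, gives $U'=\mathsf S(K')$ with
$$K'=K-\hat Ko\,(c^{-1}+o^\dagger Ko)^{-1}o^\dagger\hat K .$$
We have $\|\hat K-K\|\le1$, and $o$ is independent of $K$. So the first $M$ rows of $(\hat K-K)o$ tend to zero in probability as $N\to\infty$. The first $M$ basis vectors and the columns of $o$ become orthonormal, and $K$ is rotation invariant. The $M\times M$ corners of $(K,K')$ therefore converge in distribution to the pair $(K_{11},K_c)$ above. Thus
$$R_c(f_2,f_1)=\lim_{N\to\infty}\sum_\mu\Phi_\mu(Z)\,\big(\Pi_\mu(f_2\circ\mathrm{pr}),\,f_1\circ\mathrm{pr}\big). \tag{6}$$

## 2. The Spectral Measures

Fix a signature $\lambda$ of length $M$. By Schur's lemma there is a probability distribution $\sigma^N_\lambda$ on signatures of length $N$ such that
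$$\big(\Pi_\mu(f_2\circ\mathrm{pr}),\,f_1\circ\mathrm{pr}\big)=\sigma_\lambda^N(\mu)\,(f_2,f_1)\qquad\text{for }f_2\in\mathcal H_\lambda,\ f_1\in L^2. \tag{7}$$
We compute this distribution and its limit.

### 2.1 Weights at Finite $N$

Define the *type* $(p,q)$ of a signature by
$$p(\mu)=\#\{j\ge1:\ \mu_{\alpha(j-1)+1}\ge j\},\qquad q(\mu)=p(\mu^*).$$
Thus $p$ is the least integer such that $\mu^+$ lies in the union of the first $\alpha p$ rows and the first $p$ columns. The sum $p+q$ counts the poles in the denominator of (3) at $s=s'=0$. We may therefore define the non-zero numbers
$$b_\mu=\lim_{s\downarrow0}s^{-p-q}\,b_\mu(s,s),\qquad w(\mu)=d_\mu b_\mu^2. \tag{8}$$

The operator $L_sf=|\det(1+D)|^{2s}f\circ\mathrm{pr}$ commutes with $\mathcal G_M$ and tends strongly to $L_0$ as $s\downarrow 0$. Since $\det(1+U)=\det(1+D)\det(1+\mathrm{pr}\,U)$, it maps $e_{s,s}$ on $\mathcal C_M$ to $e_{s,s}$ on $\mathcal C_N$.

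Apply to this identity both $\Pi_\mu$ and the projection $\Pi'_\lambda$ onto the $\mathcal G_M$-isotypic subspace of $\mathcal H_\lambda$. By (C),
$$\langle e_{s,s}\rangle_M\,d_\lambda b_\lambda(s,s)\,\Pi_\mu L_s\Phi_\lambda=\langle e_{s,s}\rangle_N\,d_\mu b_\mu(s,s)\,\Pi'_\lambda\Phi_\mu .$$
A spherical function is the normalized matrix coefficient of the spherical vector. So (B) says that $\|\Pi'_\lambda\Phi_\mu\|^2=\Lambda(\mu,\lambda)/d_\mu$. This vanishes unless $p(\mu)\ge p(\lambda)$ and $q(\mu)\ge q(\lambda)$. Taking squared norms and letting $s\downarrow0$ proves:

**Proposition 1.** *The distribution $\sigma^N_\lambda$ is carried by the signatures of the same type as $\lambda$. For these,*
$$\sigma_\lambda^N(\mu)=\frac{w(\mu)\,\Lambda(\mu,\lambda)}{w(\lambda)}. \tag{9}$$

Because the type is conserved, only finitely many rows and columns of $\mu$ can grow with $N$.

### 2.2 Continuum Limit

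Let $\lambda$ have type $(p,q)$ and put $m=p+q$. Let $\mathcal D_{pq}$ be the domain
$$x_1>\dots>x_{\alpha p}>1>y_1>\dots>y_m>-1>x_{\alpha p+1}>\dots>x_{\alpha m}.$$
The domain $\mathcal D_{00}$ is a point of unit mass. To $\mu$ of type $(p,q)$ we assign a point of the closure of $\mathcal D_{pq}$:

- each of the first $\alpha p$ rows of $\mu^+$ and the first $\alpha q$ rows of $\mu^-$, of length $\ell$, gives $x=\pm(1+2\alpha\ell/N)$;
- each of the first $p$ columns of $\mu^+$ and the first $q$ columns of $\mu^-$, of length $\ell$, gives $y=\pm(1-2\ell/N)$.

This map is injective. Its image lies in a lattice with cell volume $v_N=(2\alpha/N)^{\alpha m}(2/N)^m$. For large $N$, the image contains all lattice points of any given compact subset of $\mathcal D_{pq}$.

In these coordinates (4) reads
$$\Psi(e^{i\phi})=\frac{\prod_{j=1}^m\left(\cos\frac\phi2-iy_j\sin\frac\phi2\right)}{\prod_{i=1}^{\alpha m}\left(\cos\frac\phi2-ix_i\sin\frac\phi2\right)^{\theta}},\qquad|\phi|\le\pi, \tag{10}$$
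with principal powers. We write $\Psi(z)=\sum_n\psi_nz^n$. By (D), uniformly on compact sets,
$$\Phi_\mu(Z)-\prod_j\Psi(z_j)\to0,\qquad \Lambda(\mu,\lambda)-d_\lambda\big\langle\overline{\Phi_\lambda}\,\det\Psi(U)\big\rangle_M\to0. \tag{11}$$

It remains to evaluate $w(\mu)$. Put $l_i=\alpha\mu_i+N-i$. Call the $l_i$ outside $\{0,\dots,N-1\}$ *particles*, and the unoccupied points $h$ of that set *holes*. Let there be $\nu$ of each, and let $\mathsf C$ be the modulus of the $\nu\times\nu$ Cauchy determinant $\det[1/(l-h)]$.

Weyl's formula is a ratio of two Vandermonde determinants, and Lagrange interpolation turns it into
$$\mathrm{Dim}(\alpha\mu)=\mathsf C\;\frac{\prod_l|l(l-1)\cdots(l-N+1)|}{\prod_hh!\,(N-1-h)!}.$$
Equation (3) becomes
$$b_\mu(s,s)=\frac{\prod_hG(h)}{\prod_lG(l)},\qquad G(l)=\Gamma(s+1+\theta l)\,\Gamma(s+1+\theta(N-1-l)).$$
For $\beta=2$ the factorials cancel in (8), and
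$$w(\mu)=\mathsf C^2. \tag{12}$$

For $\beta=1$, put $\gamma(l)=\gamma(-1-l)=\Gamma(\frac{l+1}2)/\Gamma(\frac l2+1)$ for $l\ge0$. We use the reflection and duplication formulas. A particle contributes $2^N\gamma(l)\gamma(N-1-l)$, with an extra factor $\pi^{-2}$ unless it is one of the $m$ particles at which $G$ has a pole. A hole contributes $2^{1-N}\pi/[\gamma(h)\gamma(N-1-h)]$. Hence
$$w(\mu)=2^\nu\pi^{2m-\nu}\,\mathsf C\;\frac{\prod_l\gamma(l)\gamma(N-1-l)}{\prod_h\gamma(h)\gamma(N-1-h)}. \tag{13}$$

On a compact subset of $\mathcal D_{pq}$ we have $\nu=\alpha m$ for large $N$. The particles sit at $N(1+x_i)/2+O(1)$. The holes sit in groups of $\alpha$ adjacent points at $N(1+y_j)/2+O(1)$. Cauchy's product formula and $\gamma(l)\sim\sqrt{2/|l|}$ give, uniformly,
$$w(\mu)=(1+o(1))\,v_N\,J(x,y), \tag{14}$$
where
$$J(x,y)=\frac{\prod_{i<i'}|x_i-x_{i'}|^{2\theta}\prod_{j<j'}|y_j-y_{j'}|^{2\alpha}}{\prod_{i,j}(x_i-y_j)^2}\ \prod_i(x_i^2-1)^{\theta-1}\prod_j(1-y_j^2)^{\alpha-1}. \tag{15}$$

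### 2.3 Absence of Boundary Terms

Equations (9), (11) and (14) give the limit of $\sigma_\lambda^N$ inside $\mathcal D_{pq}$. The domain is unbounded, and $J$ is not integrable at its boundary. We must show that no mass is lost in either place.

**Infinity.** Let $f$ be smooth on $\mathcal C_n$ with $n\ge5$, and project from $\mathcal C_N$ to $\mathcal C_n$. The differential of the projection is
$$d(\mathrm{pr}\,U)=\varphi'\,dU\,\varphi,\qquad \varphi=\begin{pmatrix}1\\-(1+D)^{-1}C\end{pmatrix},\qquad \varphi'=\big(1,\ -B(1+D)^{-1}\big).$$
Let $\partial_\xi$ run over an orthonormal basis of generators of $U(N)$. With Hilbert–Schmidt norms,
$$\sum_\xi|\partial_\xi(f\circ\mathrm{pr})|^2\le C_f\,\|\varphi\|^2\|\varphi'\|^2 .$$

The last $N-n$ rows of $\varphi$ are identically distributed. To compute the first of them, close all channels beyond $n+1$ and use (5). Its squared norm is $\delta/|1+u|^2\le4/\delta$, which has a finite second moment because $\theta n>2$. Thus $\langle\|\varphi\|^4\rangle=O(N^2)$, and the same holds for $\varphi'$.

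Along almost every one-parameter orbit, $\mathrm{pr}$ is a bounded ratio of analytic functions and so is analytic. The pointwise derivatives are therefore derivatives in $L^2$. The Casimir eigenvalue on $\mathcal H_\mu$ is $\sum_i\alpha\mu_i(\alpha\mu_i+N+1-2i)\ge\max_i\mu_i^2$. It follows that
$$\sum_\mu\|\Pi_\mu(f\circ\mathrm{pr})\|^2\max_i\mu_i^2=O(N^2).$$
An element of $\mathcal H_\lambda$, lifted to $\mathcal C_{M+4}$, is an $L^2$ limit of smooth functions, and lifting is isometric. Hence $\max_i|\mu_i|/N$ is tight under $\sigma_\lambda^N$.

**The finite boundary.** Appendix 6.2 proves the following bound.

**Lemma 2.** *For each $R$ there are $C,\eta>0$, independent of $N$, such that for $\max_i|\mu_i|\le RN$,*
$$\sigma^N_\lambda(\mu)\le C\prod_\ell\frac1N\left(\frac{1+\ell}N\right)^{\eta-1}.$$
*The product runs over the $(\alpha+1)m$ row and column lengths used in Section 2.2.*

The right-hand side defines measures that converge weakly to an absolutely continuous measure. The boundary of $\mathcal D_{pq}$ lies in finitely many hyperplanes, so it receives no mass. We have proved:

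**Proposition 2.** *As $N\to\infty$, $\sigma_\lambda^N$ converges weakly to the probability measure*
$$d\sigma_\lambda=b_\lambda^{-2}\,\big\langle\overline{\Phi_\lambda(U)}\,\det\Psi(U)\big\rangle_M\ J(x,y)\,dx\,dy\qquad\text{on }\mathcal D_{pq}. \tag{16}$$

## 3. The Correlation Functions

### 3.1 The Joint Distribution

Equations (6), (7), (11) and Proposition 2 give, for $f_2\in\mathcal H_\lambda$,
$$R_c(f_2,f_1)=(f_2,f_1)\int\prod_{j=1}^k\Psi(z_j)\,d\sigma_\lambda. \tag{17}$$
Put
$$\Sigma_n=\theta\sum_ix_i^n-\sum_jy_j^n .$$
Since $c_j=\tan(\frac12\arg z_j)$, equation (10) gives $\log\Psi(z_j)=ic_j\Sigma_1-\frac12c_j^2\Sigma_2+O(|c_j|^3)$ at each point $(x,y)$. For the $c_j$ of Lemma 1, the product in (17) tends to $\exp(i\varepsilon\Sigma_1-2t\Sigma_2)$. It is bounded by one, so the limit may be taken under the integral.

Taking $f_1=1$ or $f_2=1$ shows that both limiting marginals are circular. The limiting correlation is thus a bounded form on $L^2$, and we may sum over $\lambda$.

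Next we find which types occur in a polynomial in $S$. For $s'=0$, (C) is a Taylor series. Differentiating it at $s=0$ gives
$$\log\det(1+YU)=\sum_{\kappa\text{ of type }(1,0)}d_\kappa b_\kappa\,\Phi_\kappa(YU) \tag{18}$$
for $\|Y\|<1$, with $Y$ symmetric if $\beta=1$. The function $U\mapsto\Phi_\kappa(YU)$ lies in $\mathcal H_\kappa$. This holds for $Y\in\mathcal C_M$, and hence for all such $Y$ by polynomial continuation.

Differentiate (18) at $Y=r$ and use (1). The entries of $S(U)$ contain only the types $(0,0)$ and $(1,0)$, and their conjugates only $(0,0)$ and $(0,1)$. By (2), $p$ and $q$ are subadditive under multiplication. This completes the proof of the main result.

**Theorem 1.** *Consider the model of Section 1.1 with $\beta\in\{1,2\}$, $M\ge1$ and $0<T_a\le1$. The pair $(S_1,S_2)$ converges in distribution. For continuous $F_1,F_2$, and $f_j(U)=F_j(S(U))$,*
$$\lim_{N\to\infty}\mathbb E\,F_2(S_2)\overline{F_1(S_1)}=\sum_\lambda C_\lambda(\varepsilon,t)\,(\Pi_\lambda f_2,f_1). \tag{19}$$
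*For $\lambda$ of type $(p,q)$ the coefficient is*
$$C_\lambda(\varepsilon,t)=\frac1{b_\lambda^2}\int_{\mathcal D_{pq}}e^{\,i\varepsilon\Sigma_1-2t\Sigma_2}\ \big\langle\overline{\Phi_\lambda(U)}\det\Psi(U)\big\rangle_M\ J(x,y)\,dx\,dy, \tag{20}$$
*with $b_\lambda$, $\Psi$ and $J$ given by (8), (10) and (15). If $F_2$ is a polynomial of degree at most $P$ in the entries of $S$ and at most $Q$ in their conjugates, only types with $p\le P$ and $q\le Q$ contribute.*

Collecting the terms of each type writes (19) as the finite sum
$$\sum_{p,q}\int_{\mathcal D_{pq}}e^{\,i\varepsilon\Sigma_1-2t\Sigma_2}\,\mathcal K_{pq}\,J\,dx\,dy,\qquad \mathcal K_{pq}=\sum_{\lambda\text{ of type }(p,q)}\frac{(\Pi_\lambda f_2,f_1)}{b_\lambda^2}\,\big\langle\overline{\Phi_\lambda}\det\Psi\big\rangle_M. \tag{21}$$
The series converges in $L^1(J\,dx\,dy)$, because each $\sigma_\lambda$ has mass one. It involves only averages over $\mathcal C_M$ and does not depend on $\varepsilon$ or $t$.

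### 3.2 The Four-Point Function

Let $M\ge2$, and let $F_1,F_2$ be real linear combinations of the cross sections $|S_{ab}|^2$. By the Landauer formula, the conductance is an example. Here $P=Q=1$.

For ideal leads, (2) and invariance under $U\mapsto e^{i\phi}U$ leave only $\lambda=0$ and $\lambda=(1,0,\dots,0,-1)$. For the latter, put $\tau=1+\theta(M-1)$. Then $\langle|\mathrm{tr}\,U|^2\rangle_M=M/\tau$, and
$$b_\lambda=\tau^{-2},\qquad \Phi_\lambda(U)=\frac{|\mathrm{tr}\,U|^2-M/\tau}{M^2-M/\tau}.$$
Inserting these values in Theorem 1 gives the following for the orthogonal ensemble.

**Theorem 2.** *Let $\beta=1$ and $M\ge2$, with $F_1,F_2$ as above. For ideal leads, the limiting covariance of $F_2(S_2)$ and $F_1(S_1)$ equals their covariance in the circular orthogonal ensemble times*
$$
\begin{aligned}
C(\varepsilon,t)={}&\frac{(M+1)^5}{16M(M-1)(M+2)}\int d^4x\,d^2y\ \frac{\prod_{i<i'}(x_i-x_{i'})\,(y_1-y_2)^4\,(1-y_1^2)(1-y_2^2)}{\prod_i\sqrt{x_i^2-1}\ \prod_{i,j}(x_i-y_j)^2}\\
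&\times\exp\Big[i\varepsilon\Big(\tfrac12\sum_ix_i-y_1-y_2\Big)-t\Big(\sum_ix_i^2-2y_1^2-2y_2^2\Big)\Big]\\
&\times\Big\langle\Big(|\mathrm{tr}\,U|^2-\frac{2M}{M+1}\Big)\det\Psi(U)\Big\rangle_M .
\end{aligned}\tag{22}
$$
*The domain is $x_1>x_2>1>y_1>y_2>-1>x_3>x_4$. For arbitrary transmission coefficients, the limiting covariance is the sum of the terms $(1,1)$, $(1,0)$ and $(0,1)$ in (21). These are one sixfold and two threefold integrals.*

For even $M$, de Bruijn's formula [21] evaluates the remaining average:
$$\langle\det\Psi\rangle_M=\frac{\mathrm{Pf}\,B[\Psi]}{\mathrm{Pf}\,B[1]},\qquad B_{jk}[\Psi]=\sum_{n\in\mathbb Z+1/2}\frac{\psi_{n-j}\,\psi_{-n-k}}n,\qquad j,k=-\tfrac{M-1}2,\dots,\tfrac{M-1}2 .$$
To insert $|\mathrm{tr}\,U|^2$, replace $\Psi$ by $\Psi e^{az+a'/z}$ and apply $\partial_a\partial_{a'}$ at zero.

For $M=2$, the difference $\phi$ of the two eigenphases has $\langle e^{in\phi}\rangle=1/(1-4n^2)$. The prefactor and the average in (22) then combine to
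$$\frac{81}2\sum_{n\ge1}\frac{n^2\,\psi_n\psi_{-n}}{(4n^2-1)(9-4n^2)} .$$

### 3.3 Comparison with Earlier Results

Take $\beta=1$ and $f_j=\log\det(1+Y_jU)$. Schur orthogonality gives
$$\big(\Phi_\kappa(Y_2\,\cdot),\Phi_\kappa(Y_1\,\cdot)\big)=\Phi_\kappa(Y_2Y_1^\dagger)/d_\kappa .$$
On $\mathcal D_{10}$, by (B) and (11), $\det\Psi$ contains only the types $(0,0)$ and $(1,0)$. With (18), the series (21) therefore sums to
$$\mathcal K_{10}=\det\Psi(Y_2Y_1^\dagger)-\Psi(0)^M .$$
Put $x_i=1+2\lambda_i$ and $y=1-2\lambda_0$. Then $J\,dx\,dy$ is the VWZ measure, and
$$\det\Psi(r^2)=\prod_a\frac{1-T_a\lambda_0}{\sqrt{(1+T_a\lambda_1)(1+T_a\lambda_2)}}$$
is their channel factor. The two-point function follows by differentiating at $Y_1=Y_2=r$.

As a second check, take $\beta=2$, $M=2$, $\varepsilon=0$ and ideal leads. Then $3\langle\Phi_{(1,-1)}\det\Psi\rangle=\psi_1\psi_{-1}-\psi_2\psi_{-2}$, and the $\psi_n$ follow from residues. Equation (20) becomes
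$$C_{(1,-1)}=\frac{256}3I_0I_1,\qquad I_j=\int_1^\infty dx\int_{-1}^1dy\ \frac{y^j\,e^{-2t(x^2-y^2)}}{(1+x)^3(x-y)} .$$
Here $16I_0=3-24t+o(t)$ and $16I_1=1-\frac83t+o(t)$. The slope at zero is $-32/3$, which agrees with the normalized slope $-16M/(M^2-1)$ of Ref. [1].

## 4. Behaviour at Small $t$

Let $F$ be smooth and non-constant on $\mathcal C_M$, and put $f(U)=F(S(U))$. Since (1) is a diffeomorphism, $f$ is also smooth and non-constant. At $\varepsilon=0$, Theorem 1 gives
$$C_F(t):=\lim_{N\to\infty}\mathbb E\,F(S_2)\overline{F(S_1)}=\int e^{-2t\Sigma_2}\,d\sigma,\qquad\sigma=\sum_\lambda\|\Pi_\lambda f\|^2\sigma_\lambda .$$
We have $\Sigma_2\ge0$. So, for $k\ge1$, $C_F$ is of class $C^k$ on $[0,\infty)$ exactly when $\int\Sigma_2^k\,d\sigma<\infty$.

By (4), $(\psi_n)$ is the distribution of a signed sum of boundedly many independent Bernoulli and negative binomial variables. Its variance is $\Sigma_2/4$, and its $2k$-th moment is $O(\max_i|x_i|^{2k})$. Hence
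$$(\Sigma_2/4)^k\le\sum_nn^{2k}\psi_n\le C(1+\Sigma_2^k). \tag{23}$$

Now use (17) with one added channel and $z=e^{i\phi}$. In the block notation of Section 1.2, with $D=u$, we have $\mathsf S(K_c)=A-zBC/(1+uz)$. By (5) this equals
$$U_z=g\cdot\mathrm{diag}(1,\dots,1,\zeta),\qquad \zeta=\frac{z+\bar u}{1+uz}.$$
A shift of $\phi$ is absorbed by a phase change of the added channel. So $f(U_z)$ is a stationary process on the circle, and by (17) its correlation function is $\int\Psi(z)\,d\sigma$. Parseval's identity gives
$$\int\sum_nn^{2k}\psi_n\,d\sigma=\Big\langle\int_0^{2\pi}\big|\partial_\phi^kf(U_z)\big|^2\frac{d\phi}{2\pi}\Big\rangle. \tag{24}$$

We claim that the right-hand side, conditioned on $\delta$, is of exact order $\delta^{1-2k}$ as $\delta\to0$.

For the upper bound, use $|\partial_\phi^j\zeta|\le C\delta|1+uz|^{-j-1}$ and $\delta\le2|1+uz|$. They give $|\partial^k_\phi f(U_z)|\le C\delta|1+uz|^{-k-1}$. The integral of the square is at most $C\delta^{1-2k}$.

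For the lower bound, set $uz=-|u|e^{i\delta s}$. Up to a constant phase, which can be absorbed in $g$, $\zeta$ tends to $(1+2is)/(1-2is)$ together with all its $s$-derivatives. Any two points of $\mathcal C_M$ are joined by a chain of circles $g\cdot\mathrm{diag}(1,\dots,1,\zeta)$. So $f$ is non-constant on these circles for a non-empty open set of $g$. A bounded non-constant function of $s$ cannot have vanishing $k$-th derivative. Fatou's lemma now proves the claim.

The density of $\delta$ is proportional to $\delta^{\theta M-1}$. Thus (24) is finite exactly when $2k<\theta M+1$. With (23) we obtain:

**Theorem 3.** *Under the assumptions of Theorem 1, let $\varepsilon=0$ and let $F$ be smooth and non-constant. Then $C_F$ is completely monotone, and it is of class $C^k$ on $[0,\infty)$ if and only if*
$$2k<1+\beta M/2 .$$
*In particular, $C_F$ is not analytic at $t=0$.*

For $\beta=2$ and even $M$, exactly $M/2+1$ Taylor coefficients exist. This is the number of convergent terms found in Ref. [1]. For $\beta=1$ and $M\le2$, the initial slope is already infinite.

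The proof also locates the cause. The matrix $U_z$ has a pole at distance of order $\delta$ from the unit circle. Such narrow resonances are rare, but they dominate the high derivatives.

## 5. Summary and Conclusions

For the Gaussian orthogonal and unitary models at the band centre, we have found the limiting joint distribution of the scattering matrices at two values of the energy and of a parameter. Closing channels conserves the type of a spherical harmonic, and each type contributes one finite-dimensional integral. In the orthogonal case, type $(1,0)$ gives the threefold integral of VWZ, and type $(1,1)$ gives the sixfold integral (22). The number of derivatives at $t=0$ depends only on $\beta M$. It is the same for all smooth non-constant observables and all non-zero transmission coefficients.

For non-ideal leads we have not summed the series (21) for the four-point function in closed form. Symplectic symmetry, and correlations among three or more parameter values, are not treated.

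## 6. Appendices

### 6.1 Interchange of Limits

We prove Lemma 1. Gaussian vectors are standard, and are real or complex according to $\beta$.

**Rewriting the model.** Put $\rho=(1-t/N)/(1+t/N)$ and $A=(-NH_1)^{-1}$. The matrix $H_2-\rho H_1$ is independent of $H_1$, and
$$N(E_2-H_2)=\rho\,(A^{-1}+Y_\gamma),\qquad Y_\gamma=\gamma_1+\sqrt{\gamma_2}\,\Xi .$$
Here $\Xi$ is an independent GOE or GUE matrix with unit off-diagonal variance, and $(\gamma_1,\gamma_2)\to(\varepsilon,4t)$.

By rotation invariance, the channel vectors may be taken to be the columns of $v(v^\dagger v)^{-1/2}$, where $v$ is an independent Gaussian $N\times M$ matrix. Since $v^\dagger v/N\to1$, it suffices to study
$$\big(v^\dagger Av,\ \ v^\dagger(A^{-1}+Y)^{-1}v\big) \tag{25}$$
with $Y=Y_\gamma$.

We compare $Y_\gamma$ with $Y_c=\sum_jc_j\xi_j\xi_j^\dagger$, for independent Gaussian vectors $\xi_j$. At fixed $N$, the central limit theorem gives $Y_c\to Y_\gamma$ in distribution when $\sum c_j\to\gamma_1$, $\sum c_j^2\to\gamma_2$ and $\max|c_j|\to0$. We also compare the Gaussian choice of $A$ with the choice $A=K/N$, where $\mathsf S(K)$ is circular in $\mathcal C_N$.

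**The spectrum of $A$.** Regard $A$ as a point of $\mathbb R\times\ell^2$, given by its trace and its eigenvalues. List the positive and negative eigenvalues separately, by decreasing modulus.

For both choices of $A$, the reciprocal eigenvalues $e$ converge locally to the sine process of index $\beta$ and density $1/\pi$ [21]. Their mean density is even and uniformly bounded. The number of points in $[0,L]$ has variance $O(1+L)$, uniformly in $N$. For $\beta=2$ this holds because the processes are determinantal. For $\beta=1$ it follows from the superposition relations with the unitary ensembles [21, Ch. 4].

Summation by parts gives
$$\mathbb E\sum_{|e|>L}e^{-2}=O(L^{-1}),\qquad \mathbb E\Big|\sum_{|e|>L}e^{-1}\Big|=O(L^{-1/2}).$$
So both choices of $A$ converge in distribution in $\mathbb R\times\ell^2$, to the same limit. By Skorokhod's theorem we may assume almost sure convergence. We condition on these matrices and take them diagonal.

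**A uniform estimate.** Take all the $\xi_j$ from one infinite Gaussian array $\xi$. We claim that $\det(1+AY_c)$ converges in $L^2$ along any sequence $A$ that converges in $\mathbb R\times\ell^2$. The convergence is uniform over vectors $c$ of any length with $|\sum c_j|+\sum c_j^2$ bounded.

By the Cauchy–Binet formula, the determinant is $\sum_nD_n(A)$, where
$$D_n(A)=\sum_{|I|=|J|=n}A_I\,c_J\,|\det\xi_{IJ}|^2 ,$$
and $A_I,c_J$ denote products of entries. Hence
$$\mathbb E\,D_n(A)D_n(A')=\sum_{i,j=0}^n\omega_n(i,j)\,Q_{ni}(A,A')\,Q_{nj}(c,c). \tag{26}$$
Here $\omega_n(i,j)$ is the mean of $|\det\xi_{IJ}\det\xi_{I'J'}|^2$ for $|I\cap I'|=i$ and $|J\cap J'|=j$. It is at most $\mathbb E|\det\xi_{IJ}|^4\le n!\,(n+2)!$. The quantity $Q_{ni}(A,A')$ is the coefficient of $a^{n-i}a'^{\,n-i}b^i$ in
$$\prod_l(1+aA_l+a'A_l'+bA_lA_l').$$

For $|a|=|a'|=R$ and $|b|=R^2$, each factor has modulus at most
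$$\exp\big[\mathrm{Re}(aA_l+a'A_l')+CR^2(A_l^2+A_l'^2)\big].$$
Apply this outside a large finite set of indices, and bound the remaining factors by a polynomial in $R$. For every $\eta>0$, the product is then at most $C_\eta e^{\eta R^2}$, uniformly along the sequence. Cauchy's estimate with $R^2=n/\eta$ gives
$$|Q_{ni}(A,A')|\le C_\eta(e\eta)^n/n! .$$
In the same way $|Q_{nj}(c,c)|\le C^{n+1}/n!$.

For small $\eta$, (26) shows that $\|D_n(A)\|_2$ decays geometrically in $n$, uniformly in $A$ and $c$. For fixed $n$, $Q_{ni}(A,A')$ is a polynomial in the traces of $A^jA'^{j'}$. It therefore converges as $A$ and $A'$ run independently along the sequence. By (26), $D_n(A)$ is Cauchy in $L^2$, uniformly in $c$. This proves the claim.

**Conclusion.** For Hermitian $G$, real if $\beta=1$,
$$\det\big(1+Gv^\dagger(A^{-1}+Y)^{-1}v\big)=\frac{\det(1+A(Y+vGv^\dagger))}{\det(1+AY)}. \tag{27}$$
Finitely many $G$ of rank one, used with both $Y$ and $0$, determine the pair (25). After diagonalizing $G$, the claim applies to every numerator and denominator with $Y=Y_c$.

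The joint distribution of these determinants thus converges as $N\to\infty$, uniformly in $c$ in the bounded Lipschitz metric. The limit is the same for both choices of $A$. Consequently the limits $N\to\infty$ and $k\to\infty$ commute. The convergence for $Y_\gamma$ is locally uniform in $\gamma$, so the dependence of $\gamma$ on $N$ is harmless.

It remains to check that the limiting denominators are almost surely non-zero. For $Y_c$, use the circular choice of $A$. The denominator tends to $\det(1+cK_{22})\ne0$, and by Woodbury's identity (25) tends to $(K_{11},K_c)$.

For $Y_\gamma$, use the Gaussian choice. Then
$$\frac1{\det(1+AY_\gamma)}=\rho^N\,\frac{\det H_1}{\det H_2}\cdot\frac1{\det(1-E_2H_2^{-1})}.$$
The first ratio is tight, by the result just proved with $H_1$ and $H_2$ exchanged. The last determinant tends in distribution to the principal-value product $\prod(1+\varepsilon/e)$, which is almost surely non-zero. So the left-hand side is tight. We may pass to the ratios (27), and Lemma 1 follows. ∎

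### 6.2 Bounds on the Weights

We prove Lemma 2. Partitions are padded with zeros, and constants may depend on $\lambda$ and $R$.

**Separating $\mu^+$ from $\mu^-$.** Write $\mu=\mu^++(\mu^-)^*$. Comparing leading monomials, the coefficient of $\Phi_\mu$ in $\Phi_{\mu^+}\overline{\Phi_{\mu^-}}$ is
$$\omega=\frac{P_\mu(1^N)}{P_{\mu^+}(1^N)\,P_{\mu^-}(1^N)} .$$
Restrict this product to $\mathcal C_M$ and take the coefficient of $\Phi_\lambda$. Positivity in (A) and (B), together with (2), gives
$$\omega\,\Lambda(\mu,\lambda)\le\Lambda^+\Lambda^-,\qquad\Lambda^\pm=\sum_{\rho\supset\lambda^\pm}\Lambda(\mu^\pm,\rho).$$

The product formulas for $d_\mu$ and $P_\mu(1^N)$ [20] give
$$\frac{d_\mu}{P_\mu(1^N)}=\prod_{i<j}\frac{\Theta(\mu_i-\mu_j+\theta(j-i))}{\Theta(\theta(j-i))},\qquad \Theta(x)=\frac{\Gamma(x+1)}{\Gamma(x+1-\theta)} .$$
Since $\log\Theta$ is concave, this expression is submultiplicative under addition of signatures. Thus $d_\mu\le\omega\,d_{\mu^+}d_{\mu^-}$. Also $b_\mu=b_{\mu^+}b_{\mu^-}$ by (3). With (9),
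$$\sigma_\lambda^N(\mu)\le C\,[w(\mu^+)\Lambda^+]\,[w(\mu^-)\Lambda^-]. \tag{28}$$
It suffices to treat $\kappa=\mu^+$ with $p\ge1$; for $p=0$ the bracket equals one.

**The branching factor.** Let $\tau$ be the rectangle with $p$ columns and $i_0=\alpha(p-1)+1$ rows. It is contained in $\lambda^+$. The binomial formula [16, Eq. (2.7)], applied to both sides of (B), gives
$$\sum_\rho\Lambda(\kappa,\rho)\frac{P_\tau^*(\rho)}{(M\theta)_\tau}=\frac{P^*_\tau(\kappa)}{(N\theta)_\tau},\qquad (a)_\tau=\prod_{(i,j)\in\tau}\big(a+j-1-\theta(i-1)\big).$$
The shifted Jack polynomial is [16, Eq. (2.4)]
$$P_\tau^*(\rho)=\sum_{\mathsf T}\psi_{\mathsf T}\prod_{(i,j)\in\tau}\big(\rho_{\mathsf T(i,j)}-j+1+\theta(i-1)\big).$$
The tableaux $\mathsf T$ decrease weakly along rows and strictly down columns. The weights $\psi_{\mathsf T}$ take finitely many positive values.

The factors in the first row are integers. The first is non-negative, and they drop by at most one at each step. In a non-zero term they are therefore all at least one, and so are the factors below them. Hence $P^*_\tau\ge0$ on partitions. The tableau $\mathsf T(i,j)=i_0+1-i$ shows that $P^*_\tau(\rho)$ is bounded away from zero for $\rho\supset\tau$.

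In a non-zero term of $P^*_\tau(\kappa)$, each factor is at most $C\kappa_{\mathsf T(i,j)}$. Moreover $\mathsf T(1,p)\ge i_0$. Summing over the entries independently gives
$$P_\tau^*(\kappa)\le C\chi\,|\kappa|^{|\tau|-1},\qquad \chi=\sum_{i\ge i_0}(\kappa_i-p+1)_+\le\alpha\kappa_{i_0}+\kappa_p',$$
where $\kappa'_p$ is the length of column $p$. Since $\chi\le|\kappa|\le CN$,
$$\Lambda^+\le C\chi/N\le C(\chi/N)^{1/2}. \tag{29}$$

**The weight.** Describe the particles of $\kappa$ by $a=l-N+1$ and its holes by $b=N-h$. Up to bounded factors, these are one plus the corresponding row and column lengths. Put $\eta=1/[2p(\alpha+1)]$.

For $\beta=2$, expand the determinant in (12). Then $w(\kappa)$ is bounded by a finite sum of products of $p$ factors $C(a+b)^{-2}$, and in each factor $\chi\le C(a+b)$. Distribute (29) equally among the factors and use
$$(a+b)^{2\eta-2}\le(ab)^{\eta-1}.$$
This gives the required bound.

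For $\beta=1$, the number $\nu$ is the side of the Durfee square of $2\kappa$, so it is $2p$ or $2p-1$. If $\nu=2p$, the holes form $p$ adjacent pairs. Expand the determinant in (13) into the $2\times2$ minors belonging to these pairs, and use $\gamma(l)\asymp(1+|l|)^{-1/2}$. The powers of $N$ cancel. A minor with particles $a>a'$, together with its $\gamma$ factors, is at most
$$\frac{C\,(a-a')\,b}{\sqrt{aa'}\,(a+b)^2(a'+b)^2}\le\frac{C}{(a+b)^{3/2}\sqrt{a'}\,(a'+b)} .$$
If $\nu=2p-1$, one hole is unpaired and has $b=1$. Its factor is at most $Ca^{-3/2}$, which is the same bound with $a'=b=1$. In that case $\kappa_{2p}$ and $\kappa'_p$ are bounded.

In every factor, $a$ belongs to a row of index at most $2p-1$. So again $\chi\le C(a+b)$. Distribute (29) equally among the $p$ factors. Since $\eta\le1/6$,
$$\frac{(a+b)^{3\eta-3/2}}{\sqrt{a'}\,(a'+b)}\le a^{\eta-1}\,a'^{-1/2}\,(a'+b)^{2\eta-3/2}\le(aa'b)^{\eta-1}.$$

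For both values of $\beta$ we conclude that
$$w(\kappa)\Lambda^+\le C\prod_\ell N^{-\eta}(1+\ell)^{\eta-1},$$
with $\ell$ running over the first $\alpha p$ row lengths and the first $p$ column lengths of $\kappa$. The same argument applies to $\mu^-$. Inserting both bounds in (28) and taking the smaller $\eta$ proves Lemma 2. ∎
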